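# QUANTUM ALGORITHMS FOR THE BEST MIXTURE OF ARMS: THE SHAPE OF THE RISK MEASURE DETERMINES THE SPEEDUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantum learner that queries $K$ arms in superposition finds an arm of nearly maximal mean at a cost growing as $\sqrt K$. Under a distortion risk measure, the best policy can be a mixture of arms. We ask when the square-root speedup survives, and answer for every piecewise smooth distortion satisfying a growth condition at the endpoints. Among algorithms polynomial in the inverse accuracy, the optimal exponent of $K$ is always one of $1/2,\,2/3,\,3/4,\dots$ or $1$, and it can be read from the graph of the distortion. Trimming the extreme tail of a smooth risk-averse criterion can move it from $1/2$ to $2/3$. For the probability weighting of prospect theory, the query complexity is $\widetilde\Theta(K/\varepsilon)$ once the accuracy $\varepsilon$ is polylogarithmically small, so superposition over arms gives no polynomial advantage.

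## 1 INTRODUCTION

Quantum bandit algorithms have two sources of speedup. Amplitude estimation reduces the cost of evaluating one arm from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, and searching in superposition reduces the dependence on the number of arms from $K$ to $\sqrt K$. For the mean, both are available together (Wang et al., 2021).

Anonymous (2026) obtains the first speedup for the conditional value-at-risk (CVaR) and leaves a $\sqrt K$ gap, attributed to querying arms one at a time. That paper also sets aside general distortion risk measures, because their optimal policy can be a mixture. Together these remarks suggest a question: **for which risk measures does querying arms in superposition help at all?**

Mixing alone is no obstacle. Concave distortions require mixtures, and we show that they retain the square-root speedup. Convex distortions retain it too. The difficulty arises when both kinds of curvature are present. A concave part can force a good mixture to draw on several groups of arms, and a convex part can then reward it for choosing arms that fit together. Finding the best mixture becomes as hard as finding several list entries that sum to zero.

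**Table 1:** Queries needed to find an $\varepsilon$-optimal mixture under a distortion $g$. A *convex arc* is an interval where $g''>0$, a *concave arc* is one where $g''<0$, and a *concave kink* is a downward jump of $g'$. Lower bounds hold for $\varepsilon\le1/\operatorname{polylog}K$. The classical exponent is $1$ in every row.

| Shape of $g$ | Example | Upper bound | Lower bound |
|---|---|---|---|
| No convex arc | CVaR; concave $g$ | $\widetilde O(\sqrt K)\operatorname{poly}(1/\varepsilon)$ | $\Omega(\sqrt K)$ |
| Convex arc, no concave arc, $m$ concave kinks | $u^2$ ($m=0$); trimmed $u^2$ ($m=1$) | $\widetilde O(K^{\frac{m+1}{m+2}}/\varepsilon)$ | $K^{\frac{m+1}{m+2}-o(1)}$ |
| Convex arc and concave arc | Tversky-Kahneman weighting | $\widetilde O(K/\varepsilon)$ | $\widetilde\Omega(K/\varepsilon)$ |

**Contributions.**

- Quantum algorithms for the best mixture (Theorem 4), using a subset search that tolerates random estimates of the arms (Lemma 2).
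- An encoding of quadratic selection problems into reward distributions, for one fixed distortion (Lemma 5).
- Lower bounds (Theorems 6 and 7) that determine the exponent of $K$ for every admissible distortion (Corollary 8). In the last row of Table 1 they are tight in both parameters, up to logarithms.
- The accuracy at which the square-root speedup breaks down. Whenever the exponent exceeds $1/2$, this happens at the scale $\varepsilon\asymp1/\log^2K$.

## 2 PRELIMINARIES

**Best-mixture identification.** Arm $i\in[K]$ has a finitely supported reward distribution $\nu_i$ on $[0,1]$, with survival function $S_i(x)=\nu_i((x,1])$. A mixture is a probability vector $w$, and $S_w=\sum_iw_iS_i$. A *distortion* is a continuous nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Put
$$\rho(w)=\int_0^1g(S_w(x))\,dx,\qquad \rho^\star=\max_w\rho(w).$$

**Quantum access model.** As in Anonymous (2026), a query applies the indexed oracle $\sum_i|i\rangle\langle i|\otimes O_i$, its inverse, or a controlled version. Here
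$$O_i|0\rangle=\sum_x\sqrt{\nu_i(x)}\,|x\rangle|\psi_{i,x}\rangle$$
for arbitrary garbage states. Preparing the index register in $\sum_i\sqrt{w_i}|i\rangle$ gives the same access to any mixture.

Let $Q_g(K,\varepsilon)$ be the least number of queries that suffices, on every instance, to output $w$ with $\rho(w)\ge\rho^\star-\varepsilon$ with probability at least $2/3$. Constants may depend on $g$. Tildes hide polylogarithmic factors in $K$, the inverse accuracy and the inverse failure probability.

**Admissible distortions.** We call $g$ *admissible* if it is $C^2$ on $(0,1)$ away from finitely many points and satisfies there
$$|g''(u)|\le L\min(u,1-u)^{-3/2}\tag{1}$$
for some $L$. One-sided derivatives then exist at the exceptional points. Arcs and concave kinks are defined in Table 1, and a *convex kink* is an upward jump of $g'$. Throughout, $g$ is admissible.

**Kinks.** For nonincreasing $S$ we use the following form of the identity of Rockafellar & Uryasev (2000):
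$$\int_0^1(S-b)_+\,dx=\max_{t\in[0,1]}\int_0^t(S-b)\,dx.\tag{2}$$

**Sketches.** Let $d_H(u,v)$ be the Euclidean distance between $(\sqrt u,\sqrt{1-u})$ and $(\sqrt v,\sqrt{1-v})$. Then $d_H^2\le2|u-v|\le4d_H$. Integrating (1) twice gives $|g(u)-g(v)|=O(d_H(u,v))$.

A function $\hat S:[0,1)\to[0,1]$ is an *$\eta$-sketch* of $S$ if $\int d_H(\hat S,S)^2\le\eta^2$. In that case
$$\|\hat S-S\|_1\le2\eta,\qquad\Big|\int g(\hat S)-\int g(S)\Big|=O(\eta).\tag{3}$$
Since $d_H^2$ is jointly convex, a mixture of $\eta$-sketches is an $\eta$-sketch of the mixture.

## 3 QUANTUM SKETCHING AND SUBSET SEARCH

The first primitive is a routine consequence of multivariate mean estimation.

**Lemma 1 (Sketching).** *An $\eta$-sketch of an arm or a mixture can be computed with probability $1-\delta$ using $\widetilde O(1/\eta)$ queries.*

Subset finding (Ambainis, 2007; Childs & Eisenberg, 2005) assumes that reading an item always returns the same value. A sketch is random, so we search over independent draws of an arm together with its sketch.

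**Lemma 2 (Subset search).** *Fix $k\ge1$. Let $V$ be a known function of $k$ functions $[0,1)\to[0,1]$, with $|V|\le\operatorname{poly}(1/\varepsilon)$. Suppose that replacing survival functions by $\eta$-sketches changes $V$ by at most $\varepsilon$. Put $V^\star=\max V(S_{i_1},\dots,S_{i_k})$, with repeated indices allowed. Using $\widetilde O(K^{k/(k+1)}/\eta)$ queries, one can find with probability $1-\delta$ a $k$-tuple of arms, and $\eta$-sketches of them, on which $V\ge V^\star-2\varepsilon$.*

Both lemmas are proved in Appendix A.

## 4 BANDIT ALGORITHMS

**Proposition 3 (Sparse optimum).** *If $g$ has no concave arc and has $m$ concave kinks, some optimal mixture uses at most $m+1$ arms.*

**Theorem 4 (Upper bounds).**

*(a) For every $g$, $Q_g=\widetilde O(K/\varepsilon)$, by an algorithm that queries one arm at a time.*

*(b) If $g$ has no concave arc and has $m$ concave kinks, $Q_g=\widetilde O(K^{(m+1)/(m+2)}/\varepsilon)$.*

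*(c) If $g$ has no convex arc, $Q_g\le\widetilde O(\sqrt K)\operatorname{poly}(1/\varepsilon)$.*

*(d) For every $g$, $Q_g\le\widetilde O(\sqrt K)\exp(O(\varepsilon^{-1/2}))$.*

Part (b) combines Proposition 3 with Lemma 2. Parts (c) and (d) approximate $\rho$ by a maximum of concave objectives and optimize each by the Frank-Wolfe method. The proofs are in Appendix B.

## 5 LOWER BOUNDS

A *selection problem* consists of:

- a partition of the arms into $k\ge2$ nonempty groups;
- a bit string $x_i$, the *label*, for each arm, with equal lengths within a group;
- a multilinear polynomial $P$ of degree at most two in variables $\xi_{a,s}$, with integer coefficients whose absolute values sum to at most $M$, where $M\ge1$.

A *selection* takes one arm from each group. Its score is the value of $P$ when $\xi_{a,s}$ is bit $s$ of the label chosen in group $a$. Let $\mathrm{OPT}$ be the largest score. A variable is *quiet* if it occurs in $P$ only in a linear term with coefficient $1$.

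**Lemma 5 (Encoding).** *Suppose $g$ has a convex arc, and either a concave arc or at least $k-1$ concave kinks. There are constants $c_0,C_0>0$, depending only on $g$, such that for every selection problem and every $0<\sigma\le c_0k^{-2}M^{-3}$ there are reward distributions with the following properties.*

*(i) For a known number $\rho_0$ independent of the labels,*
$$0\le\rho^\star-\rho_0-\sigma\,\mathrm{OPT}\le C_0\sigma^2k^8M^4.$$

*(ii) Given $P$, $k$ and $\sigma$, the distribution $\nu_i$ depends only on the group and label of arm $i$.*

*(iii) Flipping a quiet bit of $x_i$ moves $\sum_x\sqrt{\nu_i(x)}|x\rangle$ by $O(k\sigma)$ in norm.*

The concave part of $g$ pushes the weight of every group toward $1/k$. On such balanced mixtures the objective is convex, so it is maximized by taking a single arm from each group. Short pieces of the convex arc supply the quadratic terms of $P$. Appendix C gives the construction.

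**Theorem 6 (No speedup in the number of arms).** *If $g$ has both a convex arc and a concave arc, there is a constant $C$ such that, for large $K$ and all $\varepsilon\le\log^{-C}K$,*
$$Q_g(K,\varepsilon)\ge\frac{K}{\varepsilon\log^CK}.$$
*With Theorem 4(a), this gives $Q_g=\widetilde\Theta(K/\varepsilon)$ in that range.*

In the hard instances, a selection is a proposed certificate for a Boolean function of nearly maximal quantum query complexity. The function's input enters only through quiet bits, which supplies the factor $1/\varepsilon$.

**Theorem 7 (Intermediate exponents).** *Suppose $g$ has a convex arc. For some $c>0$ and all large $K$:*

*(a) If $g$ has $m\ge1$ concave kinks, then $Q_g(K,\varepsilon)\ge K^{\frac{m+1}{m+2}-O(1/\log\log K)}$ for $\varepsilon\le c/\log^{12}K$.*

*(b) If $g$ is not convex, then $Q_g(K,\varepsilon)=\Omega(K^{2/3})$ for $\varepsilon\le c/\log^2K$.*

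Both theorems are proved in Appendix D. Let $\gamma(g)$ be the infimum of those $\gamma$ for which $Q_g(K,\varepsilon)\le K^\gamma\operatorname{poly}(1/\varepsilon)$.

**Corollary 8 (Classification).** *For every admissible distortion,*
$$\gamma(g)=\begin{cases}1/2&\text{if $g$ has no convex arc,}\\[2pt] \dfrac{m+1}{m+2}&\text{if $g$ has a convex arc, no concave arc and $m$ concave kinks,}\\[6pt] 1&\text{if $g$ has a convex arc and a concave arc.}\end{cases}$$

*Proof.* Theorem 4(a)–(c) gives the upper bounds. Theorems 6 and 7(a) give the lower bounds exceeding $1/2$, because they apply when $\operatorname{poly}(1/\varepsilon)$ is polylogarithmic in $K$.

For the lower bound $1/2$, let arm $i$ pay a fixed bit $y_i$. Then $\rho^\star=\mathrm{OR}(y)$. Finding a $0.1$-optimal mixture and evaluating it by Lemma 1 computes $\mathrm{OR}$, which takes $\Omega(\sqrt K)$ queries (Bennett et al., 1997). □

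The last instance also requires $\Omega(K)$ classical samples, and empirical distribution functions give sketches at polynomial cost. Thus the classical exponent is always $1$.

## 6 IMPLICATIONS AND APPLICATIONS

**Prospect theory.** The weighting of Tversky & Kahneman (1992) is
$$g(u)=\frac{u^p}{(u^p+(1-u)^p)^{1/p}},\qquad p=0.61.$$
It is admissible because $p\ge1/2$. Its second derivative is negative near $0$ and positive near $1$. By Theorem 6, estimating arms one at a time is optimal up to logarithms.

**Trimming.** Risk measures are made robust by discarding the worst $\beta$-fraction of outcomes (Cont et al., 2010). This replaces $g(u)$ by $g(\min\{1,u/(1-\beta)\})$. For $g(u)=u^2$, which gives the expected minimum of two draws, any fixed $\beta\in(0,1)$ raises the exponent from $1/2$ to $2/3$. Trimmed CVaR is piecewise linear and keeps exponent $1/2$.

**CVaR.** For $g(u)=(u-1+\alpha)_+/\alpha$ we have $|g(u)-g(v)|\le2d_H(u,v)/\sqrt\alpha$. Lemma 2 with $k=1$ therefore finds an $\varepsilon$-optimal arm in $\widetilde O(\sqrt{K/\alpha}/\varepsilon)$ queries. Up to logarithms, this matches Theorem 7 of Anonymous (2026) when all gaps are of order $\varepsilon$.

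**The critical accuracy.** Suppose $\gamma(g)>1/2$. If $\varepsilon\log^2K\to\infty$, then $K^{1/2+o(1)}$ queries suffice by Theorem 4(d). If $\varepsilon\log^2K\le c$, then $\Omega(K^{2/3})$ are necessary by Theorem 7(b).

### 6.1 LIMITATIONS

The results concern worst-case query complexity. We do not bound gate complexity, instance-dependent complexity or regret. The dependence on $\varepsilon$ is proved tight only in the last row of Table 1.

## 7 RELATED WORK

**Mixtures of arms.** Kock et al. (2020) study the classical problem of recommending a mixture under a distributional objective. Tatlı et al. (2025) show that mixtures can be optimal for distortion riskmetrics and give regret bounds. We know of no earlier quantum bounds for finding the best mixture under a distortion.

**Quantum bandits and optimization.** The closest quantum results are those of Wang et al. (2021) and Anonymous (2026). A single arm is optimal in both. Using quantum search inside Frank-Wolfe steps follows Chen & de Wolf (2023).

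**Query complexity.** The approximate reflection in Lemma 2 follows the approach of Magniez et al. (2011). Our hard problems come from Aaronson & Shi (2004), Belovs & Špalek (2013) and Aaronson et al. (2016). The reduction of a sum to quadratic constraints by digits, carries and squaring is due to Abboud et al. (2014), and quadratic gate penalties go back to Rosenberg (1975). The new step in the lower bounds is to realize these problems with a fixed risk measure of a scalar reward.

## 8 CONCLUSION AND FUTURE WORK

The arcs and kinks of a distortion determine how much superposition over arms can help. Two questions remain: the optimal dependence on $\varepsilon$ in the first two rows of Table 1, and whether the subpolynomial loss in Theorem 7(a) is necessary for $m\ge2$.

## A PROOFS FOR SECTION 3

We use the following result (Cornelissen et al., 2022; Tang, 2025, Theorem I.2). For a $D$-dimensional random vector with unknown covariance $\Sigma$, $O(n\log(D/\delta))$ queries estimate the mean to within $\sqrt{\operatorname{tr}\Sigma}/n$ in every coordinate, with probability $1-\delta$.

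**Proof of Lemma 1.** Round the reward $X$ down to a uniform grid of $2^b$ points, where $b=\lceil2\log_2(1/\eta)\rceil$. This moves its survival function by at most $\eta^2$ in $L^1$, hence by at most $\sqrt2\eta$ in sketch distance. Let $F$ be the distribution function after rounding.

Suppose a prefix $A_j$ of the grid has mass at most $4^{-j}$, where $2^{-j}\ge\eta$. The vector $(\mathbf 1\{X\in A_j\cap I\})_I$, indexed by dyadic intervals, has $\operatorname{tr}\Sigma\le(b+1)4^{-j}$. Every prefix is a disjoint union of at most $b+1$ dyadic intervals. So $\widetilde O(1/\eta)$ queries give an estimate with
$$|\hat F-F|\le\eta2^{-j}/16\le4^{-j}/16\quad\text{on }A_j.$$

Let $A_{j+1}\subseteq A_j$ be the prefix ending at the last point where $\hat F\le4^{-j}/8$, or the empty set if there is none. Its mass is at most $4^{-j-1}$. On $A_j\setminus A_{j+1}$ we have $F\ge4^{-j}/16$, so $|\sqrt{\hat F}-\sqrt F|\le\eta$ there.

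Start with $A_0$ equal to the whole grid and stop when $2^{-j}<\eta$. On the remaining prefix $F<\eta^2$, and we set $\hat F=0$. This estimates $\sqrt F$ to within $\eta$ everywhere.

The same procedure on suffixes estimates $\sqrt{1-F}$. Normalizing the pair of estimates to a unit vector at most doubles its error, and yields an $O(\eta)$-sketch. Rescale $\eta$ and divide $\delta$ among the logarithmically many stages. □

**Proof of Lemma 2.** Let $U$ prepare a uniform superposition over arms and run Lemma 1 coherently, with failure probability $\delta'$. Put
$$|\psi\rangle=U|0\rangle,\qquad r=\lceil K^{k/(k+1)}\rceil,\qquad|\Psi\rangle=|\psi\rangle^{\otimes kr}.$$

*Step 1 (reflection).* The projectors $I-|\psi\rangle\langle\psi|$ on the $kr$ registers commute, so each joint eigenspace defines a string of $kr$ bits. A bit can be queried, with its position in superposition, using controlled swaps and one call each to $U^\dagger$ and $U$.

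Compute the OR of these bits by Grover search, apply a sign, and uncompute. On every joint eigenspace, and hence on their direct sum, this implements the reflection about $|\Psi\rangle$ to within $\delta'$ in norm. It uses $O(\sqrt r\log(1/\delta'))$ calls to $U$ and $U^\dagger$.

*Step 2 (one threshold).* Mark a basis state if some $k$ of its stored sketches have $V\ge\tau$. Marking uses no queries.

Suppose $\tau\le V^\star-\varepsilon$, and divide the registers into $k$ batches of size $r$. Each batch contains its designated arm of an optimal tuple with probability at least $r/(2K)$. The marked probability is therefore at least $p=\frac12(r/2K)^k$, provided $k\delta'\le1/2$.

Put $T=\lceil p^{-1/2}\rceil=O(\sqrt r)$. Make one unamplified run, and one run of amplitude amplification with a uniformly random number of iterations below $T$. With exact reflections, a marked state is found with probability at least $1/4$ (Boyer et al., 1998). The cost is $\widetilde O(r+T\sqrt r)=\widetilde O(r)$ calls to $U$ and $U^\dagger$.

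*Step 3 (faulty sketches).* For every threshold, amplification multiplies the marked component by a scalar of modulus at most $2T$. A run therefore returns a marked state containing a faulty sketch with probability at most $4T^2kr\delta'$. Inexact reflections change probabilities by $O(T\delta')$. Both errors become negligible at logarithmic cost by decreasing $\delta'$.

*Step 4 (maximization).* Binary search over thresholds spaced $\varepsilon$ apart, repeating each test logarithmically many times. With probability $1-\delta$, all returned sketches are valid and every tested threshold at most $V^\star-\varepsilon$ succeeds. The search ends with a success at some $\tau$ and a failure at $\tau+\varepsilon$. Hence $\tau>V^\star-2\varepsilon$. □

## B PROOFS FOR SECTION 4

**Proof of Proposition 3.** Write $g(u)=g_+(u)-\sum_{j\le m}c_j(u-b_j)_+$, where $g_+$ is convex and $c_j>0$. The function $\Psi(w)=\int g_+(S_w)$ is continuous and convex, which settles the case $m=0$.

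For $m\ge1$, fix an optimal $w^\star$ and $\zeta>0$. Choose a linear minorant $\sum_iw_ia_i$ of $\Psi$ on the simplex that is within $\zeta$ of $\Psi$ at $w^\star$. Define
$$f_i(t)=a_i+\sum_jc_j\int_0^{t_j}(b_j-S_i)\,dx,\qquad t\in[0,1]^m.$$
Each $f_i$ is convex because $S_i$ is nonincreasing. By (2),
$$\rho(w)\ge\min_t\sum_iw_if_i(t),$$
and at $w^\star$ the right side is at least $\rho^\star-\zeta$.

The compact convex sets $\{t:f_i(t)\le\rho^\star-2\zeta\}$ therefore have empty intersection. By Helly's theorem, some subfamily of at most $m+1$ sets has empty intersection. The minimax theorem gives a mixture of the corresponding arms with $\rho(w)\ge\rho^\star-2\zeta$. Let $\zeta\to0$ and use compactness. □

**Lemma 9 (Concave objectives).** *Let $f$ be a fixed concave, $1/2$-Hölder function on $[0,1]$, and let $a$ be a known function with $\|a\|_\infty=O(1/\varepsilon)$. Then $\int(f(S_w)+aS_w)$ can be maximized to within $O(\varepsilon)$, with probability $1-\delta$, using $\widetilde O(\sqrt K)\operatorname{poly}(1/\varepsilon)$ queries.*

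*Proof.* Put $\Lambda=\varepsilon^{-3}$ and replace $f$ by its Moreau envelope
$$\tilde f(u)=\max_{v\in[0,1]}\{f(v)-\Lambda(u-v)^2/2\}.$$
It is concave, and its derivative is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $[0,1]$. The Hölder bound gives $0\le\tilde f-f=O(\Lambda^{-1/3})=O(\varepsilon)$.

Let $w$ be the current mixture and $e$ its suboptimality for the smoothed objective. An $\varepsilon^4$-sketch of $S_w$ gives an estimate $\hat G$ of $G=\tilde f'(S_w)+a$ with $\|\hat G-G\|_1\le2\varepsilon$. Apply Lemma 2 with $k=1$, $V(S)=\int\hat GS$ and $\eta=\Theta(\varepsilon^4)$. The returned arm $i$ maximizes $\int GS_i$ to within $O(\varepsilon)$, so concavity gives
$$\int G(S_i-S_w)\ge e-O(\varepsilon).$$

Move a fraction $s=\varepsilon^4$ of the weight to arm $i$. The new suboptimality is at most
$$(1-s)e+O(s\varepsilon)+\Lambda s^2/2=(1-s)e+O(s\varepsilon).$$
After $O(s^{-1}\log(1/\varepsilon))$ steps it is $O(\varepsilon)$. □

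**Proof of Theorem 4.** It suffices to reach accuracy $O(\varepsilon)$.

(a) Compute an $\varepsilon$-sketch of every arm and maximize $\int g(\sum_iw_i\hat S_i)$. Apply (3).

(b) Apply Lemma 2 with $k=m+1$, $\eta=\Theta(\varepsilon)$ and
$$V(S_1,\dots,S_k)=\max_w\int g\Big(\sum_{a\le k}w_aS_a\Big).$$
Proposition 3 gives $V^\star=\rho^\star$. Output the best weights for the returned sketches and apply (3).

For (c) and (d), we construct objectives of the form in Lemma 9, up to additive constants. Each is at most $\rho$, and their pointwise maximum is at least $\rho-O(\varepsilon)$. It then suffices to optimize each, evaluate the resulting mixtures by Lemma 1, and keep the best.

(c) Write $g(u)=f(u)+\sum_{j\le\ell}c_j(u-b_j)_+$, where the sum accounts for the convex kinks and $f$ is concave. Apply (2) to each kink and restrict each $t_j$ to a grid of spacing $\varepsilon$. This gives $O(\varepsilon^{-\ell})$ objectives.

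(d) By (1) we can write
$$g(u)=f(u)+\sum_{j\le\ell}c_j(u-b_j)_+-4L\big(\sqrt u+\sqrt{1-u}\big)$$
with $f$ concave and $1/2$-Hölder. Treat the kinks as in (c). For every $v>0$,
$$-\sqrt u\ge-\tfrac12(v^2+u/v^2).$$
The slack is $(v^2-\sqrt u)^2/(2v^2)$, which is at most $2(v-u^{1/4})^2$ when $v\ge u^{1/4}$.

Monotone functions into $[0,1]$ are covered by $\exp(O(1/\eta))$ brackets of $L^2$ width $\eta$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). Take $\eta=\sqrt\varepsilon$ and raise each upper bracket by $\sqrt\varepsilon$. Use the resulting functions $v(x)$ to approximate $S_w^{1/4}$ and $(1-S_w)^{1/4}$ from above. The integrated slack is $O(\varepsilon)$, and $1/v^2\le1/\varepsilon$. There are $\exp(O(\varepsilon^{-1/2}))$ objectives in total. □

## C PROOF OF LEMMA 5

*Step 1 (coordinates).* For a mixture $w$ put
$$\xi_{a,s}(w)=k\sum_{i\in\text{group }a}w_ix_{i,s},\qquad d_a(w)=\sum_{i\in\text{group }a}w_i-\frac1k,$$
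and let $d=(d_1,\dots,d_{k-1})$. Identify a selection with the uniform mixture of its arms. The mixtures with $d=0$ form a product of simplices whose vertices are the selections. At a selection, the $\xi_{a,s}$ are its label bits.

For each quadratic monomial $p_e\xi\xi'$ of $P$, set $z_e=\xi+\xi'-1$ if $p_e>0$, and $z_e=\xi-\xi'$ if $p_e<0$. On Boolean inputs $z_e\in\{-1,0,1\}$, and
$$P=A+\sum_e\tfrac12|p_e|z_e^2,\tag{4}$$
where $A$ is affine with coefficients of total magnitude $O(M)$. On all mixtures, $|z_e|\le2k$ and $|A|=O(kM)$.

*Step 2 (windows).* Fix disjoint compact intervals $I_0,I_+$ in the interior of a convex arc. Let $u_0$ be the midpoint of $I_0$, and note that $g'(u_0)>0$. Let $I_-\subset(0,1)$ be a compact interval inside a concave arc, or a union of small closed neighborhoods of the concave kinks. Take it disjoint from $I_0\cup I_+$.

Put $h=c/(kM)$ for a small constant $c$. In $I_+$ choose disjoint windows of radius $2kh$, with centers $u_e$, one for each quadratic monomial. In $I_-$ choose disjoint windows of radius $h$, with centers $b_1,\dots,b_{k-1}$. In the case of kinks, center these at the kinks.

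There is a constant $\lambda>0$ such that $g''\ge\lambda$ on $I_+$ and
$$g(b_a+y)\le g(b_a)+\beta_ay-\lambda y^2/2\qquad(|y|\le h).\tag{5}$$
Here $\beta_a=O(1)$ is the average of the two one-sided slopes at $b_a$.

*Step 3 (a convex extension of the score).* Let $g(u_e)+\mu_ez+\kappa_ez^2$ interpolate $g(u_e+hz)$ at $z=-1,0,1$. Then $|\mu_e|=O(h)$ and $\kappa_e\ge\lambda h^2/2$. Define
$$\phi_e(z)=\frac{g(u_e+hz)-g(u_e)-\mu_ez}{\kappa_e},\qquad\Phi=A+\sum_e\tfrac12|p_e|\phi_e(z_e).$$
Each $\phi_e$ is convex on $[-2k,2k]$ and equals $z^2$ at $-1,0,1$. By (4), $\Phi$ is a convex function of $w$ that equals the score at every selection.

Also $\phi_e''=O(1)$, and $\phi_e'$ vanishes somewhere in $(-1,1)$. Thus $|\phi_e'|=O(k)$, and $\Phi$ is $O(k^2M)$-Lipschitz in the $\ell_1$ norm. Every mixture is within $\ell_1$ distance $\sum_{a\le k}|d_a|\le2\sqrt k\|d\|_2$ of one with $d=0$. Hence
$$\Phi(w)\le\mathrm{OPT}+O(k^{5/2}M)\|d\|_2.\tag{6}$$

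*Step 4 (the arms).* Put $\tau=c'/k$ for a small constant $c'$, and define the affine function
$$B=\sigma A-\sigma\sum_e\frac{|p_e|\mu_e}{2\kappa_e}z_e-\tau h\sum_{a<k}\beta_ad_a.$$
It satisfies
$$|B|=O(\sigma k^2M^2)+O(\tau h\sqrt k\,\|d\|_2).\tag{7}$$

Make $S_w$ constant on each of the following half-open blocks.

| Block | Length | Value of $S_w$ |
|---|---|---|
| Monomial $e$ | $\sigma\lvert p_e\rvert/(2\kappa_e)$ | $u_e+hz_e(w)$ |
| Group $a<k$ | $\tau$ | $b_a+hd_a(w)$ |
| Correction | $1/2$ | $u_0+2B(w)/g'(u_0)$ |

The total length is at most $O(\sigma k^2M^3)+c'+1/2$. For small $c_0$ and $c'$ this is at most $1$, and the correction value stays in its window $I_0$ by (7).

Place the blocks consecutively from $0$, in decreasing order of their windows, and set $S_w=0$ afterward. The windows are disjoint, so $S_w$ is a survival function. It is affine in $w$, so it is the mixture of its values at the vertices of the simplex. These values define the arms, and (ii) follows.

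*Step 5 (the optimum).* Integrate $g$ over the blocks. The correction block cancels the linear terms of the others and supplies $\sigma A$. Therefore
$$\rho(w)=\rho_0+\sigma\Phi(w)-\Pi(w)+E(w).$$
Here $\rho_0$ collects the values of $g$ at the window centers. The term $\Pi$ comes from the group blocks. It vanishes when $d=0$, and (5) gives $\Pi\ge\lambda\tau h^2\|d\|_2^2/2$. The term $E$ is the Taylor remainder on $I_0$, so $0\le E=O(B^2)$.

An optimal selection gives $\rho^\star\ge\rho_0+\sigma\,\mathrm{OPT}$. In the other direction, (7) and a sufficiently small choice of $c'=\tau k$ give
$$E\le O(\sigma^2k^4M^4)+\lambda\tau h^2\|d\|_2^2/4.$$
Together with (6), this yields
$$\rho(w)-\rho_0-\sigma\,\mathrm{OPT}\le O(\sigma k^{5/2}M)\|d\|_2-\Omega(k^{-3}M^{-2})\|d\|_2^2+O(\sigma^2k^4M^4).$$
The maximum of the right side over $\|d\|_2$ is $O(\sigma^2k^8M^4)$, proving (i).

*Step 6 (quiet bits).* Flipping a quiet bit of an arm changes only its correction value, by $O(k\sigma)$. This moves that much probability between the two endpoints of the correction block. Both endpoints have mass $\Omega(1)$, because $I_0$ has positive distance from $I_+\cup I_-\cup\{0,1\}$. Their amplitudes therefore change by $O(k\sigma)$, proving (iii). □

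## D PROOFS OF THEOREMS 6 AND 7

**From a mixture to its value.** On the instances of Lemma 5, amplitude estimation of each block value evaluates $\rho(w)$ to within $\varepsilon$, since $g$ is Lipschitz on the windows. Run a best-mixture algorithm repeatedly and keep the largest evaluated value. This estimates $\rho^\star$ to within $2\varepsilon$, with probability $1-\delta$, using
$$O(\log^2(1/\delta))\big(Q_g(K,\varepsilon)+\operatorname{poly}(k,M)/\varepsilon\big)\tag{8}$$
queries.

**Hard problems.** The $r$-sum problem asks whether some $r$ of $n$ given entries of $\mathbb Z_q$ sum to zero. For $q\ge2n^r$, its quantum query complexity is $\Omega(n^{r/(r+1)})$ when $r$ is fixed (Belovs & Špalek, 2013, Theorem 1). It is $\widetilde\Omega(n)$ when $r=\lceil\log_2n\rceil$ (Aaronson et al., 2016, Appendix A). Deciding whether $n$ entries of $[n^2]$ are distinct takes $\Omega(n^{2/3})$ queries (Aaronson & Shi, 2004).

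We also need a scaled form of the standard adversary argument.

**Lemma 10 (Weak queries).** *Let $f:\{0,1\}^N\to\{0,1\}$ have bounded-error quantum query complexity $Q(f)$. Suppose each $O_i$ depends on at most one bit of the input $y$, and its two versions differ by at most $\theta$ in operator norm. Then computing $f(y)$ with probability $2/3$ takes $\Omega(Q(f)/\theta)$ indexed queries.*

*Proof.* By Reichardt (2011), there is a real symmetric matrix $\Gamma$, vanishing on pairs with $f(y)=f(y')$, such that $\|\Gamma\|=\Omega(Q(f))$ and $\|\Gamma_j\|\le1$ for all $j$. Here $\Gamma_j$ keeps only the entries with $y_j\ne y'_j$.

Let $v$ be a unit principal eigenvector, let $|\psi_y\rangle$ be the algorithm's state, and put
$$W=\sum_{y,y'}\Gamma_{yy'}v_yv_{y'}\langle\psi_y|\psi_{y'}\rangle.$$
Initially $|W|=\|\Gamma\|$. At the end $|W|\le\frac{2\sqrt2}3\|\Gamma\|$ (Høyer et al., 2007).

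Let $\Pi_j$ project onto the arms depending on bit $j$. On its range, a query acts as one of two unitaries $U_{j,0},U_{j,1}$. For all query types, $E_j=U_{j,0}^\dagger U_{j,1}-I$ has norm at most $\theta$. Put
$$|\chi_{j,b}\rangle=\sum_{y:\,y_j=b}v_y|y\rangle\otimes\Pi_j|\psi_y\rangle.$$
One query changes $W$ by $\sum_j2\operatorname{Re}\langle\chi_{j,0}|\Gamma_j\otimes E_j|\chi_{j,1}\rangle$. Its absolute value is at most $\theta\sum_{j,b}\|\chi_{j,b}\|^2\le\theta$. □

**Proof of Theorem 6.** Let $f$ be $r$-sum with $r=\lceil\log_2n\rceil$ and $q$ the least power of two that is at least $2n^r$. Write its input as a string $y$ of $N=n\log_2q$ bits. Bit queries are no stronger than entry queries, so $Q(f)=\widetilde\Omega(n)$.

*Step 1 (certificates).* A certificate is a list of $t=r\log_2q$ claims of the form $y_j=v$. A circuit of $\operatorname{polylog}n$ AND and NOT gates checks that the claims specify all bits of $r$ distinct entries, and that these entries sum to zero. Thus $f(y)=1$ exactly when the circuit accepts some list of true claims.

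*Step 2 (the selection problem).* Create $t$ groups, each with one arm for every pair $(j,v)\in[N]\times\{0,1\}$. The label consists of $j$ in binary, the bit $v$, and the truth bit $\mathbf 1\{y_j=v\}$. For each gate, create a further group with two arms, labelled $0$ and $1$, representing its output.

For an AND gate with inputs $\xi,\xi'$ and output $\zeta$, use the penalty $\xi\xi'-2\zeta(\xi+\xi')+3\zeta$. For a NOT gate use $(\xi+\zeta-1)^2$. On Boolean values each penalty is zero if the gate is correct, and at least $1$ otherwise. Let $P$ be the multilinear form of
$$\sum_{a\le t}(\text{truth bit of group }a-1)+(\text{circuit output}-1)-\sum_{\text{gates}}\text{penalty}.$$
Then $\mathrm{OPT}=0$ if $f(y)=1$, and $\mathrm{OPT}\le-1$ otherwise. The truth bits are quiet, and $k,M\le\operatorname{polylog}n$.

There are $n\operatorname{polylog}n$ arms. Choose $n=K/\operatorname{polylog}K$ and duplicate gate arms to reach exactly $K$.

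*Step 3 (the bound).* Apply Lemma 5 with $\sigma=10\varepsilon$. If $\varepsilon\le\log^{-C}K$ and $C$ is large, the lemma applies and its error term is at most $\sigma/2$. Hence $\rho^\star\ge\rho_0$ when $f(y)=1$, and $\rho^\star\le\rho_0-5\varepsilon$ otherwise. The procedure in (8) therefore computes $f$.

Each arm depends on at most one bit of $y$, through a quiet bit. Complete its two oracles so that they differ by a rotation in the plane of the two prepared states, as in Anonymous (2026, Appendix F). By Lemma 5(iii), $\theta=O(k\varepsilon)$. Lemma 10 now gives
$$Q_g(K,\varepsilon)+\frac{\operatorname{polylog}K}{\varepsilon}\ge\frac{K}{\varepsilon\operatorname{polylog}K},$$
and the theorem follows for large $K$. □

**Proof of Theorem 7.** In both parts, the label of arm $i$ is computed from entry $i$ of a list of length $K$. By Lemma 5(ii), two list queries simulate an indexed query.

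Partition the arms at random into $k$ groups of nearly equal size. For fixed $k$, any given $k$ entries fall in different groups with probability $\Omega(1)$, so constantly many partitions suffice. Since $Q_g$ is monotone in $\varepsilon$, it suffices to treat the largest stated accuracy.

(a) Reduce from $k$-sum with $k=m+1$. Let $p$ be the least power of two that is at least $\log_2K$, and let $D$ be least with $q=p^D\ge2K^k$. Then $D=O(\log K/\log\log K)$. Label each arm by the base-$p$ digits of its entry, written in binary.

For a selection, let $Y_s\in[0,k(p-1)]$ be the sum of its $s$-th digits. Its entries sum to zero exactly when
$$\sum_{s<D}Y_sp^s\equiv0\pmod{p^D}.$$
At most $k^D$ vectors in this range satisfy the congruence, because the earlier coordinates determine each next coordinate modulo $p$. For each such vector $v$, take
$$P_v=-\sum_{s<D}(Y_s-v_s)^2.$$
Here $M\le D(2kp)^2=O(\log^3K)$. We have $\mathrm{OPT}=0$ if some selection has digit sums $v$, and $\mathrm{OPT}\le-1$ otherwise.

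Take $\varepsilon=c/\log^{12}K$ and $\sigma=10\varepsilon$. For small $c$, the error in Lemma 5 is at most $\sigma/2$, so (8) distinguishes the two cases. Trying every $v$, each with failure probability a small multiple of $k^{-D}$, solves $k$-sum. Therefore
$$k^D\operatorname{polylog}K\cdot\big(Q_g(K,\varepsilon)+\operatorname{polylog}K\big)=\Omega(K^{k/(k+1)}).$$
Since $k^D=K^{O(1/\log\log K)}$, part (a) follows.

(b) An admissible distortion that is not convex has a concave arc or a concave kink, so Lemma 5 applies with $k=2$. Reduce from element distinctness. Label the arms using a binary code for $[K^2]$ with length $D=\Theta(\log K)$ and minimum distance at least $D/4$, which exists by the Gilbert-Varshamov bound. Take
$$P=-\sum_{s\le D}(\xi_{1,s}-\xi_{2,s})^2,\qquad M=4D.$$
Then $\mathrm{OPT}=0$ if the groups share an entry, and $\mathrm{OPT}\le-D/4$ otherwise.

Choose $\sigma=c_1D^{-3}$ with $c_1$ small. The error in Lemma 5 is at most $\sigma D/8$, so the values of $\rho^\star$ in the two cases are separated by at least $\sigma D/8=\Omega(\log^{-2}K)$. For $\varepsilon=c/\log^2K$, procedure (8) distinguishes them. Thus $Q_g(K,\varepsilon)+\operatorname{polylog}K=\Omega(K^{2/3})$. □
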